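\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\imm}{imm}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The Least Distortion of Some Random Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We map a closed Riemannian manifold $(M,g)$ into $\R^k$ by $k$ independent, normalised copies of a centered $C^1$ Gaussian process inducing $g$. Such maps are known to become isometric as $k\to\infty$. We find how quickly this can happen for the best choice of process, to leading order as $\dim M\to\infty$. The number of copies needed to preserve all tangent lengths within a factor $1\pm\varepsilon$, with probability at least one half, is $(1+o(1))N/\varepsilon^2$, where $N$ is the least dimension of a Euclidean space in which $M$ immerses. This holds uniformly in $M$, $g$ and $\varepsilon\in(0,1)$. The lower bound follows from an asymptotically sharp inequality for Gaussian matrices restricted to arbitrary subsets of a sphere, which we prove using the Ghirlanda--Guerra identities.
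\end{abstract}

\maketitle

\section{Introduction}

In \cite{KTA}, Krishnan, Taylor and Adler showed that a Riemannian manifold can be recovered as the limit of its Gaussian images. They take independent copies $f_1,f_2,\dots$ of a centered Gaussian process $f$ which induces the metric $g$ on a closed $m$-dimensional manifold $M$, and form the map
\begin{equation}\label{eq:embed}
h^k\ =\ k^{-1/2}(f_1,\dots,f_k)\colon M\to\R^k .
\end{equation}
The pullback $(h^k)^*g_E$ of the Euclidean metric then converges a.s.\ to $g$, uniformly if $f$ is $C^1$, and in $C^2$ if $f$ is $C^3$.

Many processes induce the same metric, and so one can try to improve this theorem by choosing $f$ well. We determine how much can be gained in this way when $m$ is large. Let $N$ be the immersion dimension of $M$. Then
\begin{equation}\label{eq:rate}
\inf_f\ \E\big\|(h^k)^*g_E-g\big\|_\infty\ =\ (1+o(1))\left(2\sqrt{\frac Nk}+\frac Nk\right),\qquad k\ge N,
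\end{equation}
where the infimum is over centered $C^1$ Gaussian processes inducing $g$, and $o(1)$ tends to zero as $m\to\infty$, uniformly in $M$, $g$ and $k$. To leading order, therefore, the optimal error does not depend on curvature, volume or any other feature of $g$. It depends on the differential topology of $M$. For instance, along a sequence of dimensions, round projective spaces need asymptotically twice as many Gaussian coordinates as the spheres which cover them.

That topology matters for $k<N$ is clear, since $dh^k$ must then annihilate a tangent vector. Our main task is to show that this failure at $k=N-1$ forces, at every larger $k$, essentially the distortion that a Gaussian matrix inflicts on all of $\R^N$.

The closest earlier work concerns random projections. The upper bounds in \cite{BW,Dirksen,EW} involve quantities such as the volume and reach of a submanifold, as do the lower bounds in \cite{IST}, which also cover nonlinear maps. Approximate formulae for a model of random submanifolds appear in \cite{LGG}. Since $m<N\le 2m$, an estimate with unspecified constants cannot distinguish $N$ from $m$, and \eqref{eq:rate} requires sharp ones. Gordon's inequality \cite{Gordon} supplies these for the upper bound. Sharp converses to inequalities of this kind are known under convexity assumptions \cite{ALMT,Stojnic} and for ellipsoids \cite{Han}, but the set of unit tangent vectors of a manifold has no such structure. We use instead Panchenko's theory of overlaps in spin glasses \cite{PanUltra,PanBook}.

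Section \ref{sec:prelim} sets up notation. Section \ref{sec:main} states the results and derives the geometric ones from an inequality for Gaussian matrices, Theorem \ref{thm:matrix}. Section \ref{sec:GG} describes the tools we need from spin glass theory, and Section \ref{sec:mono} uses them to prove that inequality.

\section{Some preliminaries}\label{sec:prelim}

Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $m$, with unit tangent bundle $SM$.

\subsection{Gaussian processes and distortion}
A centered Gaussian process $f$ on $M$ is \emph{admissible} if its paths are a.s.\ $C^1$ and $\E\{df(v)^2\}=g(v,v)$ for all tangent vectors $v$. It is \emph{regular} if, in addition, it has unit variance and $C^\infty$ paths, and its law has full support in $C^\infty(M)$. Regular processes meet all the smoothness and non-degeneracy conditions of \cite{KTA}. We set
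\[
\sigma_k^+=\max_{v\in SM}|dh^k(v)|,\qquad \sigma_k^-=\min_{v\in SM}|dh^k(v)|.
\]
The norm in \eqref{eq:rate} is the supremum of $\big||dh^k(v)|^2-1\big|$ over $SM$.

\subsection{Immersions}
Write $\imm(M)$ and $\emb(M)$ for the least dimensions of Euclidean spaces in which $M$ can be smoothly immersed and embedded. Allowing $C^1$ maps does not change them. Both exceed $m$, and by Whitney's theorems neither exceeds $2m$.

We need two classical results. By the Nash--Kuiper theorem \cite{Nash1,Kuiper}, a smooth immersion $u\colon M\to\R^N$ with $N>m$ and $u^*g_E<g$ is a uniform limit of $C^1$ isometric immersions. By Nash's theorem \cite{Nash2}, $(M,g)$ has a smooth isometric embedding in $\R^d$, with $d$ depending only on $m$.

\subsection{Gaussian matrices on subsets of a sphere}
Let $X$ be a non-empty finite set of unit vectors in a Euclidean space of any dimension. Let $\xi,\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors, and $\Gamma_k$ the matrix with rows $\xi_1,\dots,\xi_k$. Define
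\begin{gather*}
s_k^+(X)=\max_{v\in X}|\Gamma_kv|,\qquad s_k^-(X)=\min_{v\in X}|\Gamma_kv|,\qquad w(X)=\E\max_{v\in X}\xi\cdot v,\\
\theta_k^+(X)=\E s_k^+(X)-\sqrt k,\qquad \theta_k^-(X)=\sqrt k-\E s_k^-(X).
\end{gather*}
The quantities $w$ and $\theta_k^\pm$ increase with $X$, and $\theta_k^+\ge-1$, while $0\le\theta_k^-\le\sqrt k$. Gordon's inequality \cite{Gordon} gives
\begin{equation}\label{eq:gordon}
\theta_k^\pm(X)\ \le\ w(X)+1.
\end{equation}
Each of $s=s_k^\pm$ is a $1$-Lipschitz function of $\Gamma_k$, so that, for $t>0$,
\begin{equation}\label{eq:conc}
\operatorname{Var}s\le1,\qquad \P\{s>\E s+t\}\le e^{-t^2/2},\qquad \P\{s<\E s-t\}\le e^{-t^2/2}.
\end{equation}

For an infinite set of unit vectors in a Hilbert space, we define $w$ and $\theta_k^\pm$ as suprema over finite subsets. The case of interest is
\[
X_f=\{df(v):v\in SM\}\subset L^2(\P),
\]
with $f$ admissible. Exhausting a countable dense subset of $SM$ shows that
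\[
\theta_k^\pm(X_f)=\pm\sqrt k\,(\E\sigma_k^\pm-1),\qquad w(X_f)=\E\max_{v\in SM}df(v),
\]
that \eqref{eq:gordon} holds for $X_f$, and that \eqref{eq:conc} holds for $s=\sqrt k\,\sigma_k^\pm$.

\section{Distortion of Gaussian manifolds}\label{sec:main}

\subsection{The main results}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an $m_0$ such that the following hold for every $(M,g)$ of dimension $m\ge m_0$, with $N=\imm(M)$.

\textup{(a)} For every admissible $f$ and every $k\ge N$, with probability at least $1-2e^{-\delta^2N/8}$,
\[
\sigma_k^-\le1-(1-\delta)\sqrt{N/k}\qquad\text{and}\qquad \sigma_k^+\ge1+(1-\delta)\sqrt{N/k}.
\]

\textup{(b)} There is a regular $f$ such that, for every $k\ge1$, with probability at least $1-2e^{-\delta^2N/8}$,
\[
\sigma_k^-\ge1-(1+\delta)\sqrt{N/k}\qquad\text{and}\qquad \sigma_k^+\le1+(1+\delta)\sqrt{N/k}.
\]
\end{theorem}

Let $k^*(M,g,\varepsilon)$ be the least $k$ for which some admissible $f$ satisfies $1-\varepsilon\le\sigma_k^-\le\sigma_k^+\le1+\varepsilon$ with probability at least $1/2$.

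\begin{corollary}\label{cor:main}
As $m\to\infty$, uniformly in $(M,g)$ and $\varepsilon\in(0,1)$,
\[
k^*(M,g,\varepsilon)\ =\ (1+o(1))\,\frac{\imm(M)}{\varepsilon^2},
\]
and \eqref{eq:rate} holds uniformly in $(M,g)$ and $k\ge N$. Both statements remain true if only regular processes are allowed.
\end{corollary}

\begin{example}
Let $m=2^r+1$, $r\ge1$. The sphere $S^m$ has immersion dimension $m+1$. If $a$ generates the mod $2$ cohomology of $\R P^m$, the total normal Stiefel--Whitney class of $\R P^m$ is $(1+a)^{-m-1}=(1+a)^{m-3}$. Hence $\imm(\R P^m)\ge2m-3$ (cf.\ \cite[\S4]{MS}). Thus $k^*\sim m/\varepsilon^2$ for $S^m$ and $k^*\sim2m/\varepsilon^2$ for $\R P^m$, although both are orientable and their round metrics are locally isometric.
\end{example}

The lower bound rests on the following result, in which no manifold appears.

\begin{theorem}\label{thm:matrix}
For every $\delta>0$ there is a $j_0$ such that, for all $k\ge j\ge j_0$ and every non-empty set $X$ of unit vectors,
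\begin{equation}\label{eq:matrix}
\min\big\{\theta_k^-(X),\,\theta_k^+(X)\big\}\ \ge\ \theta_j^-(X)-\delta\sqrt j .
\end{equation}
\end{theorem}

For $X=S^j$ we have $\theta_j^-=\sqrt j$, so \eqref{eq:gordon} shows that the coefficient of $\theta_j^-$ cannot be increased. Applied to chords in place of tangent vectors, the theorem also gives a sharp topological bound for random projections.

\begin{corollary}\label{cor:chords}
Let $M$ be a closed submanifold of $\R^n$ of dimension $m\ge m_0(\delta)$. Replace $\sigma_k^\pm$ by the supremum and infimum of $|\Gamma_k(x-x')|/(\sqrt k\,|x-x'|)$ over distinct $x,x'\in M$, and put $N=\emb(M)$. Then the conclusion of Theorem \ref{thm:main}\textup{(a)} holds for all $k\ge N$. If $n=N$, so does that of \textup{(b)}.
\end{corollary}

Some comments are in order before the proofs. The results are asymptotic in the dimension, and a compactness argument leaves $m_0$ ineffective. Also, as in the proof of the convergence theorem of \cite{KTA}, we compare $M$ with its image through $h^k$ itself, and do not optimise over reparametrisations.

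One might hope to prove Theorem \ref{thm:main}(a) through the Gaussian width, since \eqref{eq:gordon} gives $w\ge\theta_j^--1$. However, for an orthonormal set $\theta_k^\pm$ tends to $w/\sqrt2$ as $k\to\infty$. A general bound in terms of $w$ would thus give at best $\sqrt{N/2}\le\sqrt m$, and a single tangent space already gives $(1-o(1))\sqrt m$.

\subsection{Proof of Theorem \ref{thm:main}}
For (a), the map $h^{N-1}$ is never an immersion, so $\sigma_{N-1}^-=0$ and $\theta_{N-1}^-(X_f)=\sqrt{N-1}$. Theorem \ref{thm:matrix}, with $j=N-1\ge m$ and $\delta/4$ in place of $\delta$, gives $\theta_k^\pm(X_f)\ge(1-\delta/2)\sqrt N$ once $m$ is large. Now apply \eqref{eq:conc} with $t=\delta\sqrt N/2$.

For (b), by \eqref{eq:gordon} and \eqref{eq:conc}, it suffices to construct a regular $f$ with
\begin{equation}\label{eq:width}
w(X_f)\ \le\ \sqrt N+1.
\end{equation}
Fix a centered, unit variance Gaussian process $f_0$ with smooth paths and full support in $C^\infty(M)$, and let $g_0$ be the metric it induces. For example, one can divide $\sum e^{-\lambda_i}Z_i\varphi_i$ by its standard deviation, where $(\lambda_i,\varphi_i)$ are the Laplace eigenpairs and the $Z_i$ are independent standard normals.

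Let $0<\eta\le1/10$. Shrink an immersion of $M$ in $\R^N$, apply the Nash--Kuiper theorem to the metric $(1-2\eta)g$, and smooth the result. This gives a smooth $u\colon M\to\R^N$ with
\[
|u|\le\eta,\qquad(1-3\eta)g\le u^*g_E\le(1-\eta)g.
\]
The function $u_0=(1/2-|u|^2)^{1/2}$ satisfies $|du_0|\le2\eta$. Choose $\tau\in(0,\eta]$ with $\tau^2g_0\le\eta^2g$ and $\tau\,\E\max_{SM}df_0\le\eta$. Then
\[
g'=g-u^*g_E-du_0\otimes du_0-\tau^2g_0
\]
satisfies $\eta g/2\le g'\le3\eta g$. Embed $(M,g')$ isometrically in $\R^d$ by Nash's theorem, and wrap each coordinate axis, at unit speed, around a circle of radius $((1/2-\tau^2)/d)^{1/2}$. We obtain a smooth $z\colon M\to\R^{2d}$ with $z^*g_E=g'$ and $|z|^2=1/2-\tau^2$. Put
\[
f\ =\ \xi\cdot(u,u_0,z)+\tau f_0,
\]
with $\xi$ standard Gaussian in $\R^{N+1+2d}$ and independent of $f_0$. This process has unit variance, induces $g$, and inherits full support from $f_0$. Moreover,
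\[
w(X_f)\ \le\ \sqrt N+2\eta+\sqrt{6\eta d}+\eta.
\]
As $d$ does not depend on $\eta$, \eqref{eq:width} holds for small $\eta$. \qed

\subsection{Proofs of the corollaries}
If $k<N$ then $\sigma_k^-=0<1-\varepsilon$. Together with Theorem \ref{thm:main}, this shows that, for large $m$,
\[
(1-\delta)^2N/\varepsilon^2\ \le\ k^*\ \le\ \lceil(1+\delta)^2N/\varepsilon^2\rceil.
\]
The lower bound in \eqref{eq:rate} follows from the bound on $\sigma_k^+$ in (a). For the upper bound, the norm is at most $2\Delta+\Delta^2$, where $\Delta=\max(\sigma_k^+-1,1-\sigma_k^-)$. By \eqref{eq:gordon}, \eqref{eq:conc} and \eqref{eq:width}, the process just constructed has $\E\Delta^2\le(\sqrt N+4)^2/k$. This proves Corollary \ref{cor:main}.

For Corollary \ref{cor:chords}, let $X$ be the closure of the set of unit chords of $M$. It is compact and contains all unit tangent vectors, so a linear map with no zero on $X$ embeds $M$. Thus $\theta_{N-1}^-(X)=\sqrt{N-1}$, and the proof of (a) applies. If $n=N$ then $w(X)\le\sqrt N$, which gives (b). \qed

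\section{Overlaps and the Ghirlanda--Guerra identities}\label{sec:GG}

We shall prove Theorem \ref{thm:matrix} by adding the rows of $\Gamma_k$ one at a time. This section bounds the effect of a single row. A full account of the background is in \cite{PanBook}.

\subsection{Overlaps and cascades}
Let $\nu$ be a random probability measure on a countable set of unit vectors in a Hilbert space. Write $\la\cdot\ra$ for the average over independent samples $v^1,v^2,\dots$ from $\nu$, and put $R_{a,b}=v^a\cdot v^b$. The \emph{overlap law} of $\nu$ is the law of this array under $\E\la\cdot\ra$. Any sequence of overlap laws has a weakly convergent subsequence. An array satisfies the \emph{Ghirlanda--Guerra identities} \cite{GG} if
\begin{equation}\label{eq:GG}
n\,\E\{\psi R_{1,n+1}^p\}\ =\ \E\{\psi\}\,\E\{R_{1,2}^p\}+\sum_{a=2}^n\E\{\psi R_{1,a}^p\}
\end{equation}
for all $n\ge2$, $p\ge1$ and monomials $\psi$ in $(R_{a,b})_{a,b\le n}$. We write $\zeta(q)=\P\{R_{1,2}\le q\}$, and let $y=y(v)$ be a centered Gaussian process with covariance $v\cdot v'$, independent of $\nu$.

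The following summarises the theory of Ruelle probability cascades, Talagrand's positivity principle, and the main consequence of Panchenko's ultrametricity theorem \cite{PanUltra}.

\begin{theorem}[\cite{PanBook}, Theorem 1.7 and Chapter 2]\label{thm:pan}
\textup{(i)} Given $0=q_0<\dots<q_r=1$ and $0<\zeta_0<\dots<\zeta_{r-1}<1$, there is a random measure, called a cascade, which satisfies \eqref{eq:GG} and has $\zeta=\zeta_l$ on $[q_l,q_{l+1})$ and $R_{1,2}\ge0$. If $u$ is continuous, bounded above and of at most quadratic growth, then for this measure $\E\log\la e^{u(y)}\ra=U_0(0)$, where
\begin{equation}\label{eq:rec}
U_r=u,\qquad U_l(x)=\zeta_l^{-1}\log\E\exp\big\{\zeta_lU_{l+1}\big(x+\sqrt{q_{l+1}-q_l}\,Z\big)\big\},
\end{equation}
and $Z$ is standard normal.

\textup{(ii)} A weak limit of overlap laws which satisfies \eqref{eq:GG} has $R_{1,2}\ge0$ a.s. Two such limits with the same $\zeta$ coincide.
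\end{theorem}

By approximating $\zeta$ with step functions, it follows that every limit as in (ii) is also a weak limit of overlap laws of cascades.

We also need a standard continuity property. If a sequence of overlap laws converges and $u$ is as in (i), then $\E\log\la e^{u(y)}\ra$ converges, to a number depending only on $u$ and the limiting law. Indeed, the moments of the bounded variable $\la e^{u(y)}\ra$ are expectations of continuous functions of finitely many overlaps. Its logarithm lies between $\la u(y)\ra$ and $\sup u$, and so is bounded in $L^2$.

\subsection{A cavity inequality}

\begin{lemma}\label{lem:cavity}
Let $\beta\ne0$. Let $\nu_i$ be random measures on finite sets of unit vectors, with overlap laws converging to a law which satisfies \eqref{eq:GG}. Write $\la\cdot\ra_{i,b}$ for the average under the probability measure proportional to $e^{by^2/2}\nu_i$. If $\sup_i\E\la y^4\ra_{i,\beta}<\infty$, then
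\[
\limsup_{i\to\infty}\left(\frac2\beta\,\E\log\la e^{\beta y^2/2}\ra_{i,0}-\big(\E\la y^2\ra_{i,\beta}\big)^{1/2}\right)\ \le\ 0.
\]
\end{lemma}

\begin{proof}
The function $D_i(b)=\E\log\la e^{by^2/2}\ra_{i,0}$ is convex, with $D_i(0)=0$ and $2D_i'(b)=\E\la y^2\ra_{i,b}$. Given $\zeta$, put $\chi(q)=\int_q^1\zeta(t)\,dt$ and
\[
D(b)=\frac b2\int_0^1\frac{dq}{1-b\chi(q)},\qquad b\chi(0)<1.
\]
Integrals of this kind are familiar from spherical spin glasses \cite{CS}. We claim that, for the limiting $\zeta$,
\begin{equation}\label{eq:claim}
\beta\chi(0)<1\qquad\text{and}\qquad D_i(b)\to D(b)\quad\text{for all }b\le\beta.
\end{equation}

Consider first a cascade with $b\chi(0)<1$. For $u(x)=bx^2/2$, Gaussian integration and downward induction solve \eqref{eq:rec}:
\[
U_l(x)=\frac{bx^2}{2(1-b\chi(q_l))}+\frac b2\int_{q_l}^1\frac{dq}{1-b\chi(q)}.
\]
Thus $U_0(0)=D(b)$. Weak convergence of $\zeta$ implies uniform convergence of $\chi$, so the continuity property gives $D_i(b)\to D(b)$ for $b\le0$. This proves \eqref{eq:claim} when $\beta<0$.

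For $b>0$ we truncate. Still for a cascade, let $\tilde U_l$ solve \eqref{eq:rec} with $\tilde u(x)=b\min(x^2,L)/2$. Tilt the $l$-th Gaussian step, from $x$ to $x'$, by the density $\exp\{\zeta_l(U_{l+1}(x')-U_l(x))\}$. By Jensen's inequality, $\tilde U_l-U_l$ is at least the tilted mean of $\tilde U_{l+1}-U_{l+1}$. Under the tilt, $x'$ is normal with mean $x/\kappa_l$ and variance $(q_{l+1}-q_l)/\kappa_l$, where $\kappa_l=(1-b\chi(q_l))/(1-b\chi(q_{l+1}))$. The tilted chain started at $0$ therefore ends at a centered normal variable $Y$ of variance $\int_0^1(1-b\chi)^{-2}dq$. Consequently,
\begin{equation}\label{eq:trunc}
0\ \le\ D(b)-\tilde U_0(0)\ \le\ \frac b2\,\E(Y^2-L)_+\ \le\ \frac{3b}{2L}(1-b\chi(0))^{-4}.
\end{equation}

Now return to the $\nu_i$, and let $0<b\le\beta$ with $b\chi(0)<1$. By continuity, the outer bounds in \eqref{eq:trunc} hold with $\lim_i\E\log\la e^{\tilde u(y)}\ra_{i,0}$ in place of $\tilde U_0(0)$. Also,
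\[
0\le D_i(b)-\E\log\la e^{\tilde u(y)}\ra_{i,0}
=-\E\log\la e^{-b(y^2-L)_+/2}\ra_{i,b}
\le\frac b{2L}\E\la y^4\ra_{i,b}\le\frac b{2L}\E\la y^4\ra_{i,\beta},
\]
by Jensen's inequality and because $\la y^4\ra_{i,b}$ increases with $b$. Letting $L\to\infty$ gives $D_i(b)\to D(b)$ for these $b$.

Since $D_i(b)\le\beta D_i'(\beta)$, the limits $D(b)$ are bounded. But if $\chi(0)>0$, the inequality $\chi(q)\ge\chi(0)-q$ shows that $D(b)\to\infty$ as $b\uparrow1/\chi(0)$. Hence $\beta\chi(0)<1$, and \eqref{eq:claim} is proved.

Finally, convexity and \eqref{eq:claim} give $\liminf_iD_i'(\beta)\ge D'(\beta)$, and by the Cauchy--Schwarz inequality
\[
\frac2\beta D(\beta)=\int_0^1\frac{dq}{1-\beta\chi(q)}\le\left(\int_0^1\frac{dq}{(1-\beta\chi(q))^2}\right)^{1/2}=\big(2D'(\beta)\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Monotonicity of the $\theta_k^\pm$, and the proof of Theorem \ref{thm:matrix}}\label{sec:mono}

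For sets of at most exponential size we show that, up to small errors, $\theta_k^-$ increases with $k$, $\theta_k^+$ decreases with $k$, and the two meet when $k$ is large. A random projection then removes the restriction on size.

\subsection{Sets of exponential size}
The next argument is a cavity computation in the style of \cite{ASS}. The idea of extracting a one-sided differential inequality from the structure of overlaps, without identifying the free energy, appears in \cite{Mourrat}.

\begin{lemma}\label{lem:mono}
Fix $K,\Lambda\ge1$ and $\eta>0$. For all sufficiently large $j$, all sets $T$ of unit vectors with $1\le|T|\le e^{Kj}$, and all $j\le k\le k'\le\Lambda j$,
\[
\theta_{k'}^-(T)\ge\theta_k^-(T)-\eta\sqrt j,\qquad \theta_k^+(T)\ge\theta_{k'}^+(T)-\eta\sqrt j.
\]
\end{lemma}

\begin{proof}
Fix $\beta\ne0$, and let $s_l$ denote $s_l^+(T)$ if $\beta>0$ and $s_l^-(T)$ if $\beta<0$. Constants $C$ may depend on $K,\Lambda,\beta$, and all estimates are uniform in $T$ and $j\le l\le\Lambda j$. As $w(T)\le\sqrt{2Kj}$, we have $\E s_l^+(T)^4\le Cj^2$.

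Let $\gamma_p$, $p\ge1$, be centered Gaussian processes on $T$ with covariances $(v\cdot v')^p$, independent of each other and of the $\xi_i$. For $x\in[0,3]^{\mathbb N}$, put $\tau_p=2^{-p}j^{1/3}$ and
\[
V=\sum_{p\ge1}\tau_px_p\gamma_p,\qquad H_l(v)=\frac\beta2|\Gamma_lv|^2+V(v),\qquad \varphi_l=\log\sum_{v\in T}e^{H_l(v)}.
\]
Let $\la\cdot\ra_l$ be the average with weights $e^{H_l-\varphi_l}$. We write $\E$ for expectation at fixed $x$, and $\overline\E$ when we also average over independent $x_p$, uniform on $[1,2]$.

\smallskip
\emph{Step 1: the identities.} We recall the standard argument \cite[\S3.2]{PanBook}, which applies to any $T$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\varphi_l\le\beta^2\E s_l^+(T)^2+3j^{2/3}\le Cj$. As a function of $x_p$, $\varphi_l$ is convex, with
\[
\varphi_l'=\tau_p\la\gamma_p\ra_l,\qquad \varphi_l''=\tau_p^2\la(\gamma_p-\la\gamma_p\ra_l)^2\ra_l,\qquad
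\E\varphi_l'=x_p\tau_p^2\,\E\la1-R_{1,2}^p\ra_l\in[0,6\tau_p^2].
\]
It follows that $\int_1^2\E\la(\gamma_p-\la\gamma_p\ra_l)^2\ra_l\,dx_p\le6$. Bounding $\varphi_l'$ above and below by difference quotients of step $h\le1$ gives
\[
\int_1^2\E|\varphi_l'-\E\varphi_l'|\,dx_p\ \le\ 12h\tau_p^2+C\sqrt j/h.
\]
With $h=j^{-1/12}$ we obtain, for each fixed $p$,
\[
\int_1^2\E\big\la|\gamma_p-\E\la\gamma_p\ra_l|\big\ra_l\,dx_p\ =\ O(j^{1/4})\ =\ o(\tau_p).
\]
By Gaussian integration by parts, $\E\la\psi\gamma_p(v^1)\ra_l-\E\la\psi\ra_l\E\la\gamma_p\ra_l$ is $x_p\tau_p$ times the right side of \eqref{eq:GG} minus the left. Thus the error in each identity \eqref{eq:GG} tends to zero in $L^1(dx)$.

\smallskip
\emph{Step 2: adding a row.} Let $y(v)=\xi_{l+1}\cdot v$. Then $\la\cdot\ra_{l+1}$ is the tilt of $\la\cdot\ra_l$ by $e^{\beta y^2/2}$, and $\varphi_{l+1}-\varphi_l=\log\la e^{\beta y^2/2}\ra_l$. Multiplying $\Gamma_{l+1}$ on the left by an orthogonal matrix changes neither its law nor $H_{l+1}$. So the law of $\Gamma_{l+1}v$ under $\E\la\cdot\ra_{l+1}$ is rotation invariant, and
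\begin{equation}\label{eq:rot}
\E\la y^2\ra_{l+1}=\frac{\E\la|\Gamma_{l+1}v|^2\ra_{l+1}}{l+1},\qquad \E\la y^4\ra_{l+1}\le\frac{3\,\E s_{l+1}^+(T)^4}{(l+1)^2}\le C.
\end{equation}
By Jensen's inequality, $(2/\beta)\E(\varphi_{l+1}-\varphi_l)$ lies between $\E\la y^2\ra_l=1$ and $\E\la y^2\ra_{l+1}$, and hence in $[0,C]$. We claim that
\begin{equation}\label{eq:step}
\frac2\beta\,\overline\E(\varphi_{l+1}-\varphi_l)\ \le\ \big(\overline\E\la y^2\ra_{l+1}\big)^{1/2}+o(1).
\end{equation}
Take any sequence of triples $(j,T,l)$ with $j\to\infty$. By Step 1, along a subsequence, the errors in the countably many identities \eqref{eq:GG} tend to zero for almost every $x$. For such $x$, every limit point of the overlap laws satisfies \eqref{eq:GG}. Lemma \ref{lem:cavity} then shows that the positive part of
\[
(2/\beta)\E(\varphi_{l+1}-\varphi_l)-(\E\la y^2\ra_{l+1})^{1/2}
\]
tends to zero. Bounded convergence and the concavity of the square root give \eqref{eq:step} along the subsequence. As the sequence was arbitrary, \eqref{eq:step} holds uniformly.

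\smallskip
\emph{Step 3: summation.} Put $\kappa=Kj/|\beta|$. Both $\varphi_l$ and $\la H_l\ra_l$ are within $\log|T|$ of $\max H_l$, and $\E\max|V|\le Cj^{5/6}$. So, for large $j$, both $(2/\beta)\overline\E\varphi_l$ and $\overline\E\la|\Gamma_lv|^2\ra_l$ are within $3\kappa$ of $\E s_l^2$. The numbers $e_l=(2/\beta)\overline\E\varphi_l+6\kappa$ therefore satisfy
\[
\overline\E\la|\Gamma_lv|^2\ra_l\ \le\ \E s_l^2+3\kappa\ \le\ e_l\ \le\ \E s_l^2+9\kappa.
\]
By \eqref{eq:rot} and \eqref{eq:step},
\[
e_{l+1}-e_l\ \le\ \sqrt{\frac{e_{l+1}}{l+1}}+o(1).
\]
The $e_l$ are of order $j$ and their increments are bounded. Dividing by $\sqrt{e_{l+1}}+\sqrt{e_l}$ thus gives
\[
\sqrt{e_{l+1}}-\sqrt{e_l}\ \le\ \sqrt{l+1}-\sqrt l+o(j^{-1/2}).
\]
Sum over $k\le l<k'$. Since $0\le\sqrt{e_l}-\E s_l\le3\sqrt\kappa+1$ by \eqref{eq:conc}, we find
\[
\E s_{k'}-\sqrt{k'}\ \le\ \E s_k-\sqrt k+3\sqrt{Kj/|\beta|}+o(\sqrt j).
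\]
Choosing $|\beta|$ large, once with each sign, proves the lemma.
\end{proof}

\subsection{Many rows}
For finite $X$, let $G$ be a centered Gaussian process with covariance $2(v\cdot v')^2$, and put $\theta_\infty(X)=\frac12\E\max_XG$. We need the convergence of $\theta_k^\pm$ to $\theta_\infty$ in a dimension-free form. This auxiliary step combines standard tools: majorizing measures, and Lindeberg's method applied to a smoothed maximum, as in \cite{Chatterjee}.

\begin{lemma}\label{lem:clt}
\textup{(i)} Given $W\ge1$ and $\eta>0$, there is an integer $\Lambda$ such that $|\theta_k^\pm(X)-\theta_\infty(X)|\le\eta\sqrt j$ whenever $j\ge1$, $X$ is finite, $w(X)\le W\sqrt j$ and $k\ge\Lambda j$.

\textup{(ii)} For finite $X$, $w(X)\le C_0(\theta_\infty(X)+1)$, with $C_0$ an absolute constant.
\end{lemma}

\begin{proof}
(i) Constants may depend on $W$. Let $k\ge j$ and $A=\pm(\Gamma_k^{\mathsf T}\Gamma_k-kI)/\sqrt k$. By \eqref{eq:gordon} and \eqref{eq:conc},
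\begin{equation}\label{eq:A}
\E\max_{v\in X}Av\cdot v\ =\ \pm\frac{\E(s_k^\pm)^2-k}{\sqrt k}\ =\ 2\theta_k^\pm+O(j/\sqrt k).
\end{equation}
In particular, for fixed $X$, the central limit theorem gives $\theta_k^\pm\to\theta_\infty$.

We use two known results. First, by the majorizing measure theorem \cite[Theorem 2.4.1]{Talagrand}, there are partitions $\mathcal A_i$ of $X$, with $|\mathcal A_i|\le2^{2^i}$, such that the cells $A_i(v)$ containing any $v$ satisfy $\sum_i2^{i/2}\diam A_i(v)\le Cw(X)$. Second, if $S$ is a finite set of vectors of length at most $\rho$ and $\bar w=\E\max_{r\in S}|\xi\cdot r|$, then \cite[Theorem 4]{KL}, applied in $\ell^\infty(S)$, gives
\begin{equation}\label{eq:KL}
\E\max_{r\in S}|Ar\cdot r|\ \le\ C\big(\rho\bar w+\bar w^2/\sqrt k\big).
\end{equation}

Fix $\rho\in(0,1)$. Let $i_0$ be the least integer with $2^{i_0}\ge j$, and let $J=\lceil C/\rho\rceil$. Call $B\in\mathcal A_i$ \emph{good} if $i_0\le i<i_0+J$ and $\diam B\le\rho\sqrt j\,2^{-i/2}$. By the pigeonhole principle, for a suitable $C$, the good cells cover $X$. They have diameter at most $\rho$, and there are at most $\exp(2^{J+1}j)$ of them.

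Pick a point $t=t_B$ in each good cell, and write $v\in B$ as $ct+r$ with $r\perp t$. Then $|r|\le\diam B$, and
\[
Av\cdot v=At\cdot t+2c\,At\cdot r+\big(Ar\cdot r-|r|^2At\cdot t\big).
\]
The set of all the $t$'s and the set of all the $r$'s both have $\bar w\le C\sqrt j$. By \eqref{eq:KL}, the expected maximum modulus of the term in parentheses is $O(\rho\sqrt j+j/\sqrt k)$.

For the middle term, $At\cdot r=k^{-1/2}|\Gamma_kt|\,\omega_B\cdot r$, where $\omega_B$ is the projection of $\pm\Gamma_k^{\mathsf T}\Gamma_kt/|\Gamma_kt|$ onto $t^\perp$. This is a standard Gaussian vector in $t^\perp$. So $Y_B=\max_{v\in B}c\,\omega_B\cdot r$ has a mean $a_B\in[0,C\sqrt j]$ which depends on neither $k$ nor the sign. For good $B\in\mathcal A_i$, Gaussian concentration gives
\[
\P\{|Y_B-a_B|>u\rho\sqrt j\}\le2\exp(-2^{i-1}u^2).
\]
A union bound shows that $\max_B|Y_B-a_B|$ has $L^2$ norm $O(\rho\sqrt j)$. Also $\max_B\big|k^{-1/2}|\Gamma_kt_B|-1\big|$ has $L^2$ norm $O(\sqrt{j/k})$, by \eqref{eq:gordon} and \eqref{eq:conc}. With \eqref{eq:A}, this yields
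\[
2\theta_k^\pm=\E\max_B\,(At_B\cdot t_B+2a_B)+O(\rho\sqrt j+j/\sqrt k).
\]

Put $\lambda=2^{J+1}\sqrt j/\rho$ and $\Psi(z)=\lambda^{-1}\log\sum_Be^{\lambda(z_B+2a_B)}$, which is within $\rho\sqrt j$ of $\max_B(z_B+2a_B)$. The vector $(At_B\cdot t_B)_B$ is $k^{-1/2}$ times a sum of $k$ independent copies of $\pm((\xi\cdot t_B)^2-1)_B$. This has the same mean and covariance as $(G(t_B))_B$, and we replace the summands by Gaussian ones in turn.

Let $Z$ be a summand of either kind, $z$ the normalised sum of the others, and $[\,\cdot\,]$ the average over $B$ with weights proportional to $e^{\lambda(z_B+2a_B)}$. Then
\[
\Big|\frac{d^3}{ds^3}\Psi(z+sZ)\Big|\ \le\ 8\lambda^2\frac{[\,|Z|^3e^{\lambda sZ}]}{[e^{\lambda sZ}]}\ \le\ 8\lambda^2[\,|Z|^3e^{\lambda sZ}]\,[e^{-\lambda sZ}].
\]
The weights are independent of $Z$, so by Cauchy--Schwarz the right side has mean $O(\lambda^2)$ for $0\le\lambda s\le1/8$. When $k\ge64\lambda^2$, Taylor's theorem bounds the total cost of the replacements by $O(\lambda^2/\sqrt k)$. Hence
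\[
\Big|2\theta_k^\pm-\E\max_B\,(G(t_B)+2a_B)\Big|\ \le\ C\rho\sqrt j+C_\rho\,j/\sqrt k.
\]
Comparing this with its limit as $k\to\infty$ gives $|\theta_k^\pm-\theta_\infty|\le C\rho\sqrt j+C_\rho j/\sqrt k$. Choose $\rho$ small and then $\Lambda$ large.

(ii) We have $\E(G(v)-G(v'))^2=4(1-(v\cdot v')^2)$. Let $P\subset X$ be maximal subject to $|t\cdot t'|\le2^{-1/2}$ for distinct $t,t'\in P$. Sudakov's minoration gives $\sqrt{\log|P|}\le C\theta_\infty$. The $2|P|$ sets $\{v\in X:\pm v\cdot t>2^{-1/2}\}$, $t\in P$, cover $X$. Within each of them $v\cdot v'\ge0$, so that $4(1-(v\cdot v')^2)\ge2|v-v'|^2$. By the Sudakov--Fernique inequality, each non-empty one has width at most $\sqrt2\,\theta_\infty$. Gaussian concentration now gives $w(X)\le\sqrt2\,\theta_\infty+\sqrt{2\log(2|P|)}$.
\end{proof}

The two lemmas prove Theorem \ref{thm:matrix} in a special case. For fixed $K,\Lambda,\eta$ and all large $j$,
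\begin{equation}\label{eq:small}
\theta_k^\pm(T)\ \ge\ \theta_j^-(T)-4\eta\sqrt j\qquad\text{if }|T|\le e^{Kj}\text{ and }j\le k\le\Lambda j.
\end{equation}
For $\theta_k^-$ this is part of Lemma \ref{lem:mono}. For $\theta_k^+$, take $k'=\Lambda'j$, with $\Lambda'\ge\Lambda$ given by Lemma \ref{lem:clt} for $W=\sqrt{2K}$. Then
\[
\theta_k^+\ \ge\ \theta_{k'}^+-\eta\sqrt j\ \ge\ \theta_{k'}^--3\eta\sqrt j\ \ge\ \theta_j^--4\eta\sqrt j.
\]

\subsection{Proof of Theorem \ref{thm:matrix}}
We may assume that $X$ is finite. Let $\Lambda$ be given by Lemma \ref{lem:clt} for $W=2C_0+1$ and $\eta=\delta/4$.

Suppose first that $k\ge\Lambda j$. Adding a unit vector to a non-empty set of unit vectors increases its width by less than $1$. So if $w(X)>W\sqrt j$, some $X'\subset X$ has $2C_0\sqrt j\le w(X')\le W\sqrt j$. Then $\theta_\infty(X')\ge\sqrt j\ge\theta_j^-(X)$, and \eqref{eq:matrix} follows from Lemma \ref{lem:clt}(i) applied to $X'$. If instead $w(X)\le W\sqrt j$, the same lemma gives $\theta_k^\pm(X)\ge\theta_{\Lambda j}^\pm(X)-\delta\sqrt j/2$. It therefore suffices to prove \eqref{eq:matrix}, with $\delta/2$ in place of $\delta$, for $j\le k\le\Lambda j$.

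Fix $\rho\in(0,1/10)$, and put $Q=\lceil4\Lambda/\rho^2\rceil$, $n=Qj$, $\Gamma=\Gamma_n$ and
\[
X_1=\big\{v\in X:\big||\Gamma v|-\sqrt n\big|\le\rho\sqrt n\big\},\qquad \pi(v)=\Gamma v/|\Gamma v|\in S^{n-1}.
\]
Let $T$ be a maximal $\rho/\sqrt Q$-separated subset of $\pi(X_1)$, chosen as a function of $\Gamma$. A volume comparison gives $|T|\le e^{Kj}$, with $K=Q\log(3\sqrt Q/\rho)$.

For $l\in\{j,k\}$, let $\Xi_l$ be a standard Gaussian $l\times n$ matrix independent of $\Gamma$, and let $P_l=(\Xi_l\Xi_l^{\mathsf T})^{-1/2}\Xi_l$. The rows of $P_l$ are orthonormal, so $P_l\Gamma$ has the law of $\Gamma_l$. Each of the following events has probability tending to one as $j\to\infty$, uniformly in $X$ and $k$.

\begin{enumerate}
\item The singular values of $\Xi_j$ and $\Xi_k$ lie in $[(1-\rho)\sqrt n,(1+\rho)\sqrt n]$. This follows from \eqref{eq:gordon} and \eqref{eq:conc}, since $2\sqrt k\le\rho\sqrt n$. On this event, $|\Xi_l\pi(v)|$ and $|P_l\Gamma v|$ are within a factor $1+3\rho$ of each other for all $v\in X_1$.

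\item The first point $v_*$, in a fixed ordering of $X$, which minimises $|P_j\Gamma v|$ belongs to $X_1$. Indeed, $|P_j\Gamma v_*|^2\le2j$ with high probability, by comparison with any fixed $v$. Given $P_j$ and $P_j\Gamma$, the variable $|\Gamma v_*|^2-|P_j\Gamma v_*|^2$ is chi-squared with $n-j$ degrees of freedom. So, with high probability, $|\Gamma v_*|^2$ is within $2j\le\rho n$ of $n$. In particular, $T$ is non-empty.

\item For $l\in\{j,k\}$, the maximum and minimum of $|P_l\Gamma v|$ over $X$ are within $\rho\sqrt j$ of $\E s_l^\pm(X)$, and those of $|\Xi_lt|$ over $T$ are within $\rho\sqrt j$ of $\E s_l^\pm(T)$. The latter means are computed with $T$ held fixed. This is \eqref{eq:conc}, applied conditionally on $\Gamma$ in the second case.
\end{enumerate}

For large $j$, fix an outcome in all three events. There is a point of $T$ within $\rho/\sqrt Q$ of $\pi(v_*)$, and $\|\Xi_j\|\le2\sqrt n$. Therefore
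\[
\min_{t\in T}|\Xi_jt|\ \le\ (1+3\rho)\min_{v\in X}|P_j\Gamma v|+2\rho\sqrt j,
\]
and so $\theta_j^-(T)\ge\theta_j^-(X)-C\rho\sqrt j$, with $C$ absolute. On the other hand, every point of $T$ comes from $X_1$, which gives
\[
\E s_k^+(X)\ge\frac{\E s_k^+(T)}{1+3\rho}-2\rho\sqrt j,\qquad \E s_k^-(X)\le(1+3\rho)\,\E s_k^-(T)+3\rho\sqrt j.
\]
Substitute the bounds on $\E s_k^\pm(T)$ from \eqref{eq:small}, with $\eta=\rho$. Since $0\le\theta_j^-\le\sqrt j$ and $k\le\Lambda j$, we obtain
\[
\theta_k^\pm(X)\ \ge\ \theta_j^-(X)-C\rho\sqrt{\Lambda j}.
\]
As $\Lambda$ was chosen before $\rho$, we may take $C\rho\sqrt\Lambda\le\delta/2$, which completes the proof. \qed

\end{document}
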